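# How Large Does a BICO Tree Grow?

Claude

*Autonomous unpublished manuscript*

BICO [7] summarizes a stream of $n$ points by a tree of Clustering Features. In constant dimension $d$, the summary is stated to be a $(k,\varepsilon)$-coreset of size $\mathcal O(k\log n\cdot\varepsilon^{-(d+2)})$. However, the tree only keeps *siblings* apart. We ask how many nodes from different branches can cover the same place, and how large the tree can therefore become.

The stated guarantee turns out to be false. For fixed $k\ge2$, $d\ge3$ and $\varepsilon$, and with the prescribed threshold, the worst-case size is $\Theta(\sqrt{n\log n})$ and the worst-case relative error is $\Theta(\sqrt{n/\log n})$. Both are polynomial in $n$ already on the line. Enforcing a space bound by rebuilding does not restore the quality.

We then repair the algorithm and show that the repaired version does better than was claimed for the original. It deterministically maintains a coreset of size $\mathcal O(k\log n\cdot\varepsilon^{-d(d+1)/(d+2)})$. This exponent is less than $d$, and it is the best that the threshold rule of BICO allows.

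## 1 Introduction

A Clustering Feature (CF) represents a set of points by their number, their sum and the sum of their squared lengths. BIRCH [17] compresses a data stream into CFs without any guarantee. Fichtenberger, Gillé, Schmidt, Schwiegelshohn and Sohler [7] designed BICO to add one. Every CF receives a reference point, a radius and a cost limit. A point that would exceed the limit is handed to the children of the CF, which have a smaller radius.

If the reference points on each level were separated by that level's radius, a packing argument would bound the size of the tree. But a point is only compared with the children of one node. Moreover, the path to a given location changes when a new sibling opens closer to it. The old subtree is then left behind, and a new one grows over the same location. This can happen on every level and inside every such subtree. We determine what it costs.

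**Related Work.** The size bound for BICO is Theorem 5 of [7], where its proof is omitted. The algorithm has since been surveyed [1], used as a subroutine [13], and evaluated with this bound quoted [16]. We know of no earlier counterexample. Our negative results concern the algorithm as printed in [7]. We have not compared it with the account in Schmidt's thesis [15] or with the released code. In a similar spirit, Elkin and Kurlin [6] found gaps in the analysis of cover trees.

BICO belongs to the geometric constructions, which replace groups of nearby points by single points. Har-Peled and Mazumdar [10] obtain size $\mathcal O(k\log n\cdot\varepsilon^{-d})$ offline. Har-Peled and Kushal [9] obtain $\mathcal O(k^3\varepsilon^{-(d+1)})$. Frahling and Sohler [8] obtain $\mathcal O(k\log n\cdot\varepsilon^{-(d+2)})$ with randomized pointwise updates.

Sampling gives size $\tilde{\mathcal O}(\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-4}\})$, which is optimal in unrestricted dimension [11]. See [5] for streaming, [4] for deterministic constructions, and [12] for $k$-median in small dimension.

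**Our Contribution.** Section 3 gives matching upper and lower bounds on the size and the error of the BICO tree for $d\ge3$. It also shows that BICO with rebuilding can lose a factor of $n^{\Omega(1)}$ on the line. These results refute Theorem 5 and Corollary 6 of [7].

Section 4 lets a point search a whole level. The repaired algorithm lowers the exponent of $1/\varepsilon$ from the $d+2$ of [7, 8] to
$$\frac{d(d+1)}{d+2}=d-1+\frac2{d+2}.$$
This also improves on the offline bound of [10]. For $d=1$ and $d=2$ the exponent is $2/3$ and $3/2$, below the exponent $2$ of sampling. For $d\ge3$, sampling gives smaller coresets, but they do not partition the input into CFs.

## 2 Preliminaries

**The k-means problem.** Point sets are multisets in $\mathbb R^d$, possibly with positive integer weights $w$. For a set $C$ of at most $k$ centers, let $\operatorname{cost}(P,C)=\sum_{x\in P}w(x)\operatorname{dist}(x,C)^2$. The minimum over $C$ is $\mathrm{OPT}$. Logarithms are binary, balls $B(a,R)$ are closed, and hidden constants may depend on $d$.

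We identify a CF with the set $A$ it represents. It has weight $w_A$, centroid $\mu_A$ and cost $\operatorname{cost}(A)=\operatorname{cost}(A,\{\mu_A\})$.

**Fact 1.** *For every $c$, we have $\operatorname{cost}(A,\{c\})=\operatorname{cost}(A)+w_A\|\mu_A-c\|^2$. Adding a point $x$ of weight one raises $\operatorname{cost}(A)$ by $\frac{w_A}{w_A+1}\|x-\mu_A\|^2$.*

**Coresets.** The *summary* $S$ of a family of CFs consists of their centroids $\mu_A$ with weights $w_A$.

**Definition 2** (cf. [10]). *The* relative error *of $S$ is the least $\varepsilon$ such that $|\operatorname{cost}(S,C)-\operatorname{cost}(P,C)|\le\varepsilon\operatorname{cost}(P,C)$ for all $C$. A $(k,\varepsilon)$-coreset is a weighted set with relative error at most $\varepsilon$.*

**BICO.** Given a threshold $T$, level $i\ge1$ has radius $R_i=\sqrt{T/(8\cdot2^i)}$. The CFs on level 1 are the children of a virtual root. The *reference point* $a_A$ of a CF $A$ is the point that opened it. We restate Algorithm 1 of [7].

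> **Algorithm 1: BICO's insertion of $p$**
>
> 1. Let $F$ be the root and $i=1$.
> 2. Among the children of $F$, let $A$ have the reference point nearest to $p$.
> 3. If there is no child or $\|p-a_A\|>R_i$, open a new child of $F$ with $p$ and stop.
> 4. If $\operatorname{cost}(A\cup\{p\})\le T$, add $p$ to $A$ and stop.
> 5. Otherwise $A$ *refuses* $p$. Set $F:=A$ and $i:=i+1$, and go to step 2.

We write $Q=\mathrm{OPT}/T$. Theorem 5 of [7] prescribes $kf/2\le Q\le kf$, where $f=2\cdot4^d(\sqrt{40}/\varepsilon)^{d+2}\log n$. For fixed $k$ and $\varepsilon\le1$, this means $\log n\le Q=\mathcal O(\log n)$.

When $\mathrm{OPT}$ is unknown, BICO works with a budget of $m$ CFs. It starts with $T$ equal to the least squared distance among the first $m+1$ distinct points. Whenever the budget is exceeded, it doubles $T$ and rebuilds the tree by moving and merging CFs [7, Algorithm 2].

## 3 The Worst-Case Size of the BICO Tree

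Suppose that almost all points lie at two locations very close to the origin. They cost nothing in a solution with two centers, but a mixture of them fills every CF it enters. Let the CF that receives them on level $i$ have reference point $0.7R_i$. A single point at $-R_i/3$ opens a sibling, which takes over the origin and has to grow its own subtree. This point costs only $\mathcal O(T/2^i)$, so we can afford about $Q2^i$ such diversions on level $i$.

**Theorem 3.** *Fix $k\ge2$ and $d$, let $n$ be large, and let $\log n\le Q\le n^{1/300}$. Run Algorithm 1 with $T=\mathrm{OPT}/Q$. The worst case over streams of $n$ points is as follows.*

| | Number of CFs | Relative error |
|---|---|---|
| $d\ge3$ | $\Theta(\sqrt{nQ})$ | $\Theta(\sqrt{n/Q})$ |
| $d=2$ | $\Omega(\sqrt n)$ | $\Omega(\sqrt n/Q)$ |
| $d=1$ | $\Omega(n^{1/3})$ | $\Omega(n^{1/3}/Q)$ |

**The construction.** The difficulty is that every diverting point must itself pass through all of its intended ancestors. We achieve this by alternating between two axes and letting each node orient its grandchildren. A third axis pushes the branching rate above two.

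**Definition 4.** *A* plan *is an ordered tree with levels $1,\dots,h$ below a virtual root. The children of each inner node, from oldest to youngest, have the types (idle), (long, short) or (side, long, short). Side nodes occur only on levels divisible by 20, and their children and grandchildren are idle. With $r=R_h/3000$, a node $v$ on level $i$ gets the point*
$$a_v=\begin{cases}(2+1/i)\,r\,e_1&\text{if $v$ is idle,}\\ 0.7R_i\,s&\text{if $v$ is long,}\\ -\tfrac13R_i\,s&\text{if $v$ is short,}\\ 0.95R_i\,e_3&\text{if $v$ is a side node.}\end{cases}$$
*Here $s=\pm e_1$ for odd $i$ and $s=\pm e_2$ for even $i$. If the grandparent $g$ of $v$ is long or short, then $s=a_g/\|a_g\|$. Otherwise the sign is positive. The two points $\pm re_1$ are the* fillers.

**Lemma 5.** *The points of two siblings on level $i$ are more than $R_i$ apart. Let $v$ be on level $i$, and let $x$ be a filler or the point of a proper descendant of $v$. Then $\|x-a_v\|<R_i$, and $x$ is strictly closer to $a_v$ than to the point of any older sibling of $v$.*

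*Proof.* Scale so that $R_i=1$. The first claim follows from $0.7+1/3>1$ and $0.95^2+1/9>1$. All points lie on coordinate axes. Fillers and idle points have norm at most $0.001$, and in every case $\|x\|^2\le0.95^2/2<0.452$.

If $v$ is idle, it has no sibling, and $\|x-a_v\|<0.68$.

If $v$ is a side node, it has no older sibling. Its next two generations are idle, so $\|x\|^2\le0.7^2/8<0.062$. Since $x_3\ge0$, we get $\|x-a_v\|^2<0.9025+0.062<1$.

Now let $v$ be long or short, and put $t=a_v/\|a_v\|$. Long grandchildren of $v$ lie at $0.35t$ and short ones at $-t/6$. All other candidates for $x$ on this axis have norm at most $0.7/4$. Hence
$$-0.175\le\langle x,t\rangle\le0.35 .$$
If $x$ is parallel to $t$, then $\|x-a_v\|\le0.875$. If it is orthogonal to $t$, then $\|x-a_v\|^2<0.49+0.452<1$.

It remains to compare with older siblings. If $v$ is short, its long sibling lies at $-0.7t$. Their bisector is $\{y:\langle y,t\rangle=-11/60\}$, and $-11/60<-0.175$, so $x$ is closer to $a_v$. If $v$ has a side sibling, then 20 divides $i$, so $x_3\le0.95\cdot2^{-10}$. Therefore
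$$\|x-0.95e_3\|^2-\|x-a_v\|^2=0.9025-\|a_v\|^2-1.9x_3+2\langle x,a_v\rangle\ge0.9025-0.49-0.002-0.245>0.\qquad\square$$

**Lemma 6.** *Let a plan have $N$ nodes, $N_i$ of them on level $i$. There is a stream of $\mathcal O(N2^h)$ points, consisting of fillers and one point $a_v$ per node, on which Algorithm 1 builds exactly this tree. Every CF has weight at least $T/(2r^2)$, has its centroid within $r/100$ of the origin, and refuses both fillers.*

*Proof.* We treat the nodes in preorder. For each node $v$, we send $a_v$ and then *seal* the new CF, so that it refuses both fillers and every point of norm at least $2r$. The latter include all points of the plan.

When $v$ is treated, its proper ancestors are sealed, and neither they nor $v$ have younger siblings yet. By Lemma 5, the point $a_v$ passes through exactly these ancestors and opens the CF $v$. For the same reason, the fillers sent next reach $v$.

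Send the two fillers alternately, as long as $v$ would accept the next one. After $j$ fillers, the cost of $v$ is at most its cost with respect to the origin, which is at most $T/16+jr^2$. So the first $\lceil T/(2r^2)\rceil$ fillers are accepted. From then on, as long as the numbers of the two fillers differ by at most two,
$$\|\mu_v\|\le(\sqrt T/4+2r)\cdot2r^2/T\le r/100.$$
By Fact 1, each further filler adds between $0.9r^2$ and $1.1r^2$ to the cost. The process thus stops after $\mathcal O(T/r^2)=\mathcal O(2^h)$ points, with less than $1.1r^2$ of the threshold unused. If the other filler still fits, we send it once, which leaves less than $0.2r^2$.

Now both fillers are refused. A point of norm at least $2r$ is farther from $\mu_v$ than the fillers are, so it is refused too. $\square$

Let $C_0=\{\pm re_1\}$. With respect to $C_0$, fillers cost nothing, idle points cost at most $R_h^2$, and other points on level $i$ cost at most $R_i^2$. With $\nu_i=N_i/2^i$, the stream $P$ of Lemma 6 therefore satisfies
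$$\operatorname{cost}(P,C_0)\le\frac T8\sum_i\nu_i.\tag{1}$$

*Proof of the lower bounds in Theorem 3.* We first find a large plan whose stream has at most $n-k-1$ points and costs at most $QT$ with respect to $C_0$.

For $d=1$, use (long, short) on odd levels and (idle) on even levels. Then $N_i=2^{\lceil i/2\rceil}$ and $\sum_i\nu_i\le3$. The stream has $\mathcal O(2^{3h/2})$ points, so the largest admissible $h$ gives $N=\Omega(n^{1/3})$.

For $d=2$, use (long, short) everywhere. Then $N_i=2^i$ and $\sum_i\nu_i=h\le\log n$. The stream has $\mathcal O(4^h)$ points, which gives $N=\Omega(\sqrt n)$.

For $d\ge3$, let $h=20J-1$ and $1\le j\le J$. Make the first $20j-1$ levels idle. On all later levels, use as many children as Definition 4 allows. Each following block of 20 levels multiplies the number of nodes per level by $2\cdot2^{19}+2^{17}=\frac98\cdot2^{20}$. Within a block, $\nu_i$ is at most $3/2$ times its value just before the block. Hence
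$$\nu_h=2^{1-20j}(9/8)^{J-j}\qquad\text{and}\qquad\sum_i\nu_i\le1+240\,\nu_h.$$
If $\nu_h\le Q/240$, then $\sum_i\nu_i\le2Q$ and $N\le2Q2^h$, so the stream has $\mathcal O(Q4^h)$ points. Take the largest $J$ for which this bound is at most $n-k-1$. Then $2^h=\Theta(\sqrt{n/Q})$.

For $j=1$ we have $\nu_h=\Omega((n/Q)^{1/236})$, which exceeds $Q$. For $j=J$ we have $\nu_h=2^{-h}$. Consecutive values of $j$ change $\nu_h$ by a constant factor. So the least $j$ with $\nu_h\le Q/240$ has $\nu_h=\Omega(Q)$, and $N\ge\nu_h2^h=\Omega(\sqrt{nQ})$.

In all three cases, append the points $(r+\ell\lambda)e_1$ for $\ell=1,\dots,k+1$, and then copies of $re_1$ until there are $n$ points. The optimum is continuous in $\lambda\ge0$. It is at most $QT$ for $\lambda=0$ by (1), and it is always at least $\lambda^2/2$. So some $\lambda\le\sqrt{2QT}$ gives $\mathrm{OPT}=QT$ exactly.

The appended points are at least as far from each sealed centroid as $re_1$ is. Thus the $N$ sealed CFs stay unchanged, and
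$$\operatorname{cost}(S,C_0)\ge N\cdot\frac T{2r^2}\,(0.99r)^2\ge0.49\,NT,\qquad\operatorname{cost}(P,C_0)=\mathcal O(QT).$$
Since $N/Q\to\infty$, the relative error is $\Omega(N/Q)$. $\square$

**The upper bound.** Near the root, the number of nodes is limited by the cost of the diversions. Far from the root, it is limited by the number of points.

**Lemma 7.** *If $Q\ge1$ and $\mathrm{OPT}\le QT$, then Algorithm 1 creates at most $2^{\mathcal O(k)}\sqrt{nQ}$ CFs.*

*Proof.* Let $N_i$ count the CFs on level $i$. For $i\ge2$, the reference points of siblings are more than $R_i$ apart and lie within $\sqrt2R_i$ of their parent's. So a CF has at most $4^d$ children. A CF $A$ on level $i$ with a child has refused a point. This forces $w_AR_i^2>T$, that is, $w_A>2^{i+3}$. Together with $N_1\le n$, we get
$$N_i\le4^dn2^{-i}.\tag{2}$$

Let $C^*$ be optimal. Call a CF on level $i$ *outer* if its reference point is farther than $R_i/4$ from $C^*$, and *inner* otherwise. Let $O_i$ count the outer CFs on level $i$. Summing the costs of their reference points gives $\sum_iO_i2^{-i}\le128Q$.

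Call level $i$ *critical* if two centers of $C^*$ have distance in $(R_i/2,4R_i]$. If a level $i\ge2$ contains two inner siblings, it is critical. So $N_i\le N_{i-1}+O_i$ on noncritical levels and $N_i\le4^dN_{i-1}$ on critical ones. Also, $N_1\le k+O_1$.

There are at most $11k$ critical levels. To see this, order $C^*$ by farthest-first traversal, and let $t_j$ be the distance from the $j$th center to its predecessors. Suppose that no $t_j$ lies in $(R_i/8,5R_i]$. Then all centers are within $R_i/8$ of a prefix whose members are more than $5R_i$ apart, so level $i$ is not critical. Each $t_j$ lies in at most 11 of these intervals.

It follows that $N_i\le4^{11dk}(k+128Q2^i)$. Sum this bound over the levels with $2^i\le\sqrt{n/Q}$, and sum (2) over the others. $\square$

With $N$ CFs, the triangle inequality gives $0\le\operatorname{cost}(S,C)\le2\operatorname{cost}(P,C)+2NT$. Since $\operatorname{cost}(P,C)\ge QT$ in Theorem 3, the relative error is at most $1+2N/Q$. This completes the proof of Theorem 3.

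**Rebuilding does not help.** Under a budget, the same streams force the threshold up at almost no cost.

**Theorem 8.** *Let $m\ge k\ge5$. There is a stream of at most $2^{\mathcal O(k)}m^3$ points on the line on which BICO with budget $m$ has the following property. Every set of centers in the convex hull of its summary costs at least $2^{k/2-9}m^{-3}\cdot\mathrm{OPT}$ on the input.*

*Proof.* Let $J=\lfloor(k-3)/2\rfloor$. First send $0,1,\dots,m$. This sets the initial threshold to 1 and costs at most $m^3$ with one center.

While $T<2^J$, perform the following round. Take the plan of depth $h=2J+2\lceil\log(m+1)\rceil$ that uses (long, short) on the odd levels beyond $2J$ and (idle) elsewhere. It has more than $m$ nodes. Send its stream for the current $T$, shifted to lie more than $R_1$ to the right of all earlier points. The old CFs do not affect this stream, so it triggers a rebuilding step. End the round there.

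A round has $\mathcal O((J+m)2^h)$ points. With its two fillers as centers, its long and short points cost at most $4^{-J}T/4$ in total, and its idle points at most $(2J+2)4^{-J}T/8$. So the round costs at most 1. There are at most $J$ rounds.

Next send a point $p$ far to the right. A rebuilding step moves an isolated CF on level 1 to the new level 1 and otherwise ignores it. So if $p$ is far enough, any rebuilding steps it triggers do not depend on its position, and $p$ remains alone in a CF on level 1. Finally send $p'=p+2^{J/2}/4$. As $T\ge2^J$, it joins the CF of $p$.

With $1+2J+2\le k$ centers, the stream costs at most $m^3+J\le2m^3$. All centroids are at most $(p+p')/2$. Centers in their convex hull therefore pay at least $2^J/64\ge2^{k/2-8}$ for $p'$. $\square$

The convex hull contains the output of k-means++, and it contains an optimal solution for the summary. For a $(k,1/2)$-coreset, the latter would be a 3-approximation. With the budget $m=200k$ used in [7], the loss is $2^{\Omega(k)}$. Now take $k=\lfloor c\log n\rfloor$ for a small constant $c$, and pad the stream with copies of $p$. Then the loss is $n^{\Omega(1)}$ for every polylogarithmic budget $m\ge k$.

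**The other reading of the cost test.** One could also measure the cost in step 4 with respect to the reference point. The bounds on the number of CFs in Theorem 3, as well as Theorem 8, remain true under this reading. Only the sealing changes.

Send $re_1$ as long as $v$ accepts it, which happens at most $T/r^2$ times. Then reach cost exactly $T$ with at most two points on the segment from $re_1$ to $a_v$, avoiding all points of the plan. They reach $v$ because the conditions in Lemma 5 describe convex sets. Now $v$ refuses everything except $a_v$, which no descendant uses. The cost bounds for the streams at most triple, and the proofs leave room for this.

## 4 Repairing BICO: Searching Whole Levels

**The basic algorithm.** We change step 2 of Algorithm 1. The reference points on each level are then more than $R_i$ apart, as in a hierarchy of nets [14]. We also allow weighted points, which are never split.

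> **Algorithm 2: Insertion of a weighted point $p$**
>
> For $i=1,2,\dots$:
>
> 1. Among *all* CFs on level $i$, let $A$ have the reference point nearest to $p$.
> 2. If the level is empty or $\|p-a_A\|>R_i$, open a CF with $p$ on level $i$ and stop.
> 3. If $\operatorname{cost}(A\cup\{p\})\le T$, add $p$ to $A$ and stop.

Let $X$ be the input, of total weight at most $n$, and let $H=\lceil\log n\rceil\ge1$. The *ball* of a CF $A$ on level $i$ is $B(a_A,R_i)$. If $A$ refuses a point, its ball contains weight more than $T/R_i^2=2^{i+3}$ of $X$. So at most $H$ levels are used.

**Lemma 9.** *There is a constant $K_1\ge1$ such that for every $C$ and every $\beta\in(0,1]$, Algorithm 2 creates at most $K_1\big(kH\beta^{-d}+\beta^2\operatorname{cost}(X,C)/T\big)$ CFs.*

*Proof.* Call a CF *heavy* if it is on level 1 or has refused a point. Every reference point on level $i+1$ lies in the ball of a heavy CF on level $i$, and each such ball contains at most $4^d$ of them. So it suffices to count heavy CFs. The ball of a heavy CF on level $i$ has weight at least $T/(16R_i^2)$. On level 1, this quantity is 1.

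By packing, each level has $\mathcal O(k\beta^{-d})$ CFs with $\operatorname{dist}(a_A,C)\le2R_i/\beta$. Let $M$ count the remaining heavy CFs. Every $x$ in one of their balls satisfies $R_i\le\beta\operatorname{dist}(x,C)$, and $x$ lies in at most $3^d$ balls per level. Hence
$$\frac{MT}{16}\le\sum_{x\in X}w(x)\sum_{i:\,R_i\le\beta\operatorname{dist}(x,C)}3^dR_i^2\le2\cdot3^d\beta^2\operatorname{cost}(X,C).\qquad\square$$

To get an exponent below $d$, we use that a centroid causes no first-order error unless its CF is split between centers. Har-Peled and Kushal [9] used this on the line. In higher dimension, we need to bound the total effect of all Voronoi boundaries, with no dependence on their number.

Let $D(a,R)$ be the diameter of the set of centers in $C$ that are nearest to some point of $B(a,R)$. The next lemma is a form of the known fact that the gradient of a convex function can jump only on a small set, for which see [2]. We give a direct proof.

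**Lemma 10.** *Let $U\ge R$. If $a_1,a_2,\dots$ are more than $R$ apart and lie within distance $U$ of one center of $C$, then $\sum_jD(a_j,R)=\mathcal O\big(U\,(U/R)^{d-1}\big)$.*

*Proof.* Move that center to the origin. The function $\varphi(x)=\max_{c\in C}(2\langle x,c\rangle-\|c\|^2)$ is convex. If $c$ is nearest to $x$, then $2c$ is a subgradient at $x$, and $\|c\|\le2\|x\|$. So $\varphi$ is $\mathcal O(U)$-Lipschitz within distance $\mathcal O(U)$ of the origin. Put $\ell=3\sqrt d\,R$ and
$$L(y)=\sum_{q=1}^d\big(\varphi(y+\ell e_q)+\varphi(y-\ell e_q)-2\varphi(y)\big).$$

Fix $y$ and a nearest center $c_y$. The function $\psi(x)=\varphi(x)-\varphi(y)-2\langle c_y,x-y\rangle$ is convex and nonnegative. Its values at the points $y\pm\ell e_q$ sum to $L(y)$. So $\psi\le L(y)$ on their convex hull, which contains $B(y,3R)$.

Let $c$ be nearest to some $x\in B(y,3R/2)$. Moving from $x$ by $3R/2$ in direction $c-c_y$ raises $\psi$ by at least $3R\|c-c_y\|$. Thus $\|c-c_y\|\le L(y)/(3R)$. It follows that $D(a_j,R)\le L(y)/R$ for all $y\in B(a_j,R/2)$. These balls are disjoint and lie in $[-2U,2U]^d$, so
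$$\sum_jD(a_j,R)\le\mathcal O(R^{-d-1})\int_{[-2U,2U]^d}L(y)\,dy.$$

On a line parallel to $e_q$, the $q$th term of $L$ has the form $g(t)-g(t-\ell)$ with $|g|=\mathcal O(U\ell)$. Its integral telescopes to two integrals over intervals of length $\ell$, so it is $\mathcal O(U\ell^2)$. The integral of $L$ is therefore $\mathcal O(U^dR^2)$. $\square$

**Theorem 11.** *There is a constant $K_2\ge1$ with the following property. Let $\operatorname{cost}(X,C)\le Z$ and $\tau:=kHT/Z\le1$. Then the summary $S$ computed by Algorithm 2 satisfies*
$$|\operatorname{cost}(S,C)-\operatorname{cost}(X,C)|\le K_2\,\tau^{1/(d+1)}Z.$$

*Proof.* Put $\gamma=\tau^{1/(d+1)}$, and let $c(x)$ be a center nearest to $x$. For a CF $A$, let $Z_A=\operatorname{cost}(A,C)$ and $G_A=\operatorname{cost}(A,\{c(\mu_A)\})-Z_A\ge0$. By Fact 1,
$$\operatorname{cost}(S,C)-\operatorname{cost}(X,C)=\sum_AG_A-\sum_A\operatorname{cost}(A).$$
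Each CF costs at most $T$. Lemma 9 with $\beta=\gamma$ thus bounds the last sum by $K_1(\tau\gamma^{-d}+\gamma^2)Z\le2K_1\gamma Z$. It remains to show that $\sum_AG_A=\mathcal O(\gamma Z)$.

For $A$ on level $i$, put $u_A=\operatorname{dist}(a_A,C)$ and $D_A=D(a_A,R_i)$. Every $x\in A$ satisfies
$$\|x-c(\mu_A)\|\le\operatorname{dist}(x,C)+2\|x-\mu_A\|,\tag{3}$$
$$\|x-c(\mu_A)\|^2-\|x-c(x)\|^2\le2\langle x-\mu_A,\,c(x)-c(\mu_A)\rangle\le2D_A\|x-\mu_A\|.\tag{4}$$
In (4) we used that $\mu_A$ is no farther from $c(\mu_A)$ than from $c(x)$, and that $x$ and $\mu_A$ lie in the ball of $A$. We distinguish three kinds of CFs.

*Near CFs, with $u_A\le2R_i$.* There are $\mathcal O(kH)$ of them. By (3) and Cauchy–Schwarz, $G_A\le4\sqrt{TZ_A}+4T$. Together they contribute $\mathcal O(\sqrt{kHTZ}+kHT)=\mathcal O(\sqrt\tau Z)=\mathcal O(\gamma Z)$.

*Far CFs, with $u_A>2R_i/\gamma$.* Here $\|x-\mu_A\|\le2R_i\le2\gamma\operatorname{dist}(x,C)$ for all $x\in A$. So (3) gives $G_A\le24\gamma Z_A$.

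*The remaining CFs.* Here $Z_A\ge w_Au_A^2/4$ and $D_A\le4u_A$. By (4),
$$G_A\le2D_A\sqrt{w_AT}\le4\,(D_A/u_A)\sqrt{TZ_A}.$$
We claim that these CFs satisfy $\sum_A(D_A/u_A)^2=\mathcal O(kH\gamma^{1-d})$.

For $d=1$, we have $D_A=0$ unless the ball of $A$ contains one of the at most $k-1$ Voronoi boundary points. This leaves $\mathcal O(k)$ terms per level, each at most 16.

For $d\ge2$, group the CFs by their level $i$, by $c(a_A)$, and by the integer $j$ with $2^{j-1}R_i<u_A\le2^jR_i$. By Lemma 10, a group contributes at most $4\sum_A D_A/u_A=\mathcal O(2^{j(d-1)})$. Summing over $4\le2^j<4/\gamma$, over the levels and over the centers proves the claim.

By Cauchy–Schwarz, the remaining CFs contribute
$$\mathcal O\Big(\sqrt{kH\gamma^{1-d}\,TZ}\Big)=\mathcal O\Big(\sqrt{\tau\gamma^{1-d}}\,Z\Big)=\mathcal O(\gamma Z).\qquad\square$$

So a threshold of order $\varepsilon^{d+1}\mathrm{OPT}/(kH)$ gives a $(k,\varepsilon)$-coreset. Lemma 9 with $\beta=\varepsilon^{(d+1)/(d+2)}$ bounds its size by $\mathcal O(kH\varepsilon^{-d(d+1)/(d+2)})$. Both steps are tight in $\varepsilon$.

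**Proposition 12.** *Let $k=2$, let $Q$ be large, and let $n=t^d\ge Q$ for an integer $t$. Run Algorithm 1 or 2 with $T=\mathrm{OPT}/Q$. Some stream of $n$ points has relative error $\Omega(Q^{-1/(d+1)})$, and some stream of $n$ points creates $\Omega(Q^{d/(d+2)})$ CFs. Hence any $Q$ that guarantees error $\varepsilon$ leads to $\Omega(\varepsilon^{-d(d+1)/(d+2)})$ CFs.*

*Proof.* Let $T=16$, so that $R_1=1$. Put $s=\lfloor(Q/(8d))^{1/(d+1)}\rfloor$ and $C=\{\pm se_d\}$. Send the pairs $(2z,\pm\frac12)$ for $z\in\{0,\dots,s-1\}^{d-1}$. They cost at most $Q$ with respect to $C$. Add $\lambda e_d$, $2\lambda e_d$ and $3\lambda e_d$, and fill the stream with copies of $-se_d$. By continuity, some $\lambda\in[2,\sqrt{32Q}]$ gives $\mathrm{OPT}=16Q$. Then $\operatorname{cost}(P,C)=\mathcal O(Q)$. Each pair forms one CF, and the other points are represented exactly. So the summary overestimates the cost of $C$ by $2s^{d-1}(s-\frac14)\ge s^d$, which proves the first claim.

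For the second claim, send the grid $\{1,\dots,t\}^d$, which has $\mathrm{OPT}\le dnt^2$. Suppose that $M$ CFs result, and put $\rho=\frac13(n/(2M))^{1/d}$. If $\rho<1$, then $M=\Omega(n)$. Otherwise, at most $M(3\rho)^d=n/2$ points are within $\rho$ of a centroid. Then $MT\ge n\rho^2/2=\Omega(M^{-2/d}\,\mathrm{OPT})$, so $M^{1+2/d}=\Omega(Q)$. $\square$

**The Rebuilding Algorithm.** We now remove the need to know $\mathrm{OPT}$ by doubling the threshold, as in [3, 7]. Only an upper bound $n$ on the stream length is needed. For $\varepsilon\in(0,1]$, define
$$\tau_0=\frac12\left(\frac{\varepsilon\,(1-2^{-1/(d+1)})}{2K_2}\right)^{d+1},\qquad m=\left\lceil2K_1kH\,\tau_0^{-d/(d+2)}\right\rceil.$$

> **Algorithm 3: Streaming with rebuilding**
>
> 1. Store points with their multiplicities until $k+1$ distinct points have appeared. Call this weighted set $S$, and let $d_0$ be its least distance. Set $T=\tau_0d_0^2/(2kH)$.
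> 2. Start a *phase* with empty levels, and insert the weighted points of $S$ by Algorithm 2.
> 3. As long as there are at most $m$ CFs, insert the next stream point.
> 4. Let $S$ be the current summary, double $T$, and go to step 2.

A centroid enters the next phase as a weighted point of cost zero. There are never more than $m+1$ CFs.

**Theorem 13.** *At any time, the summary of Algorithm 3 is a $(k,\varepsilon)$-coreset of the points $P$ read so far.*

*Proof.* During step 1 the summary is exact. Otherwise, let the phases so far be $1,\dots,J$, with thresholds $T_j$, inputs $X_j$ and summaries $S_j$. Let $Y_0=P$, and let $Y_j$ consist of $S_j$ and the points of $P$ that arrive after phase $j$. Then $Y_j$ arises from $Y_{j-1}$ by replacing $X_j$ with $S_j$, and $Y_J=S_J$. Fix $C$ and put $Z=\max_j\operatorname{cost}(Y_j,C)$. In particular, $\operatorname{cost}(X_j,C)\le Z$ for all $j$.

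If phase $j$ ends with more than $m$ CFs, then Lemma 9 with $\beta=\tau_0^{1/(d+2)}$ gives
$$kHT_j<\tau_0\operatorname{cost}(X_j,C).\tag{5}$$
For $J\ge2$, applying this to phase $J-1$ shows $kHT_J\le2\tau_0Z$. For $J=1$, the same bound follows from $Z\ge d_0^2/2$. Hence $kHT_j/Z\le2\tau_0\cdot2^{j-J}\le1$ for all $j$. By Theorem 11,
$$\sum_{j=1}^J|\operatorname{cost}(Y_j,C)-\operatorname{cost}(Y_{j-1},C)|\le K_2(2\tau_0)^{1/(d+1)}Z\sum_{q\ge0}2^{-q/(d+1)}=\frac\varepsilon2Z.$$
This first shows $Z\le\operatorname{cost}(P,C)+Z/2$, so $Z\le2\operatorname{cost}(P,C)$. The same inequality then gives $|\operatorname{cost}(S_J,C)-\operatorname{cost}(P,C)|\le\varepsilon\operatorname{cost}(P,C)$. $\square$

**Running Time.** Store the reference points of level $i$ in a dictionary, indexed by grid cells of side $R_i$. A reference point within distance $R_i$ of $p$ lies in one of $3^d$ cells, and each cell holds $\mathcal O(1)$ of them. An insertion therefore needs $\mathcal O(\log n)$ dictionary operations.

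All centroids lie in the convex hull of $P$. By (5), a phase can only end if $kHT<\tau_0\,n\operatorname{diam}(P)^2$. So there are $\mathcal O(\log(n\Delta))$ phases, where $\Delta$ is the ratio of the largest to the smallest nonzero distance in $P$. Each phase reinserts at most $m+1$ points.

**Corollary 14.** *For constant $d$, Algorithm 3 deterministically maintains a $(k,\varepsilon)$-coreset that consists of the weighted centroids of a partition of the stream. Its size and its space are $\mathcal O(m)$, where*
$$m=\mathcal O\big(k\log n\cdot\varepsilon^{-d(d+1)/(d+2)}\big).$$
*It uses $\mathcal O\big((n+m\log(n\Delta))\log n\big)$ arithmetic and dictionary operations.*

**Remark.** We ran no experiments. The streams of Section 3 are adversarially ordered and involve large constants, so they do not call the measurements in [7] into question. For $d=2$, our bounds on the size of the original tree differ by a factor of $\sqrt{\log n}$ at the prescribed threshold. For $d=1$, we only know that the exponent of $n$ lies between $1/3$ and $1/2$.
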